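\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp Rates of Polynomial Duality for a Class of Mixed Singular/Continuous Control Problems in Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
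Goreac, Li and Xu identified the value $V$ of a Cram\'er--Lundberg problem with dividends, capital injections and reinsurance with the value of two infinite-dimensional linear programs. We make this duality quantitative. The premium is monotone, and Lipschitz in the reserve with a constant below the discount rate. We keep $n+1$ equations in the primal program, and polynomials of degree $n$ on an explicit interval in the dual one. The truncated programs have a common value, which exceeds $V$ by $O(1/n)$. Suppose in addition that the premium is $C^2$, with an integrability bound, and that the claims have a density $f$ with $yf(y)$ bounded. Then the excess is $O(1/n^2)$ at every reserve where $V$ is differentiable, and also in $L^1$ on the interval. This holds for proportional, excess-of-loss and unrestricted reinsurance, and no regularity of $V$ is assumed. At every corner of $V$ in $(0,\infty)$, the excess is of exact order $1/n$. Examples show that the order $1/n^2$ cannot be improved in general and that it fails for a two-point claim law.

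\section{Preliminaries}
\subsection{Introduction}

An insurer receives claims $C_i$ at the jump times $\tau_i$ of a Poisson process $N$. It chooses the retained part $u(C_i)$ of each claim, its cumulative dividends $L$ and its cumulative capital injections $I$. The reserve is
\begin{equation}\label{Surplus}
X_t=x+\int_0^t p^{u_s}(X_s)\,ds-\sum_{i=1}^{N_t}u_{\tau_i}(C_i)-L_t+I_t .
\end{equation}
A unit of injected capital costs $k>1$, and the insurer may prefer bankruptcy to an expensive rescue. With $\sigma$ the bankruptcy time and $q>0$ the discount rate, the value is
\begin{equation}\label{Value}
V(x)=\sup_{(u,L,I)}\E_x\int_{[0,\sigma]}e^{-qs}\,(dL_s-k\,dI_s).
\end{equation}

The dividend criterion goes back to de Finetti \cite{dF}. For compound Poisson claims, Gerber \cite{Ge} showed that optimal dividends are of band type. Azcue and Muler \cite{AM05,AM14} added reinsurance, characterised the value as a smallest viscosity solution, and showed that it need not be differentiable. Injections combined with optional bankruptcy are studied in \cite{GK,AGLW}.

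Control problems can be rewritten as linear programs over occupation measures. See \cite{FV,BGQ} for continuous controls and \cite{Ta,KS} for singular ones. A convergent finite element method for the singular case is given in \cite{VS}. For problem \eqref{Value}, the main theorem of Goreac, Li and Xu \cite[Theorem 4.1]{GLX} reads
\[V=\Lambda=\Lambda^*,\]
where $\Lambda$ is a supremum over measures and $\Lambda^*$ an infimum over $C^1$ super-solutions. Their algorithm then replaces $C^1$ functions by polynomials, as in \cite{LHPT}, but \cite{GLX} does not bound the resulting error in terms of the degree. (We have not seen the numerical sequel announced there.)

The closest estimates we know of concern deterministic control. Assuming that the value function has a Lipschitz gradient, Korda, Henrion and Jones \cite{KHJ} construct dual feasible polynomials of degree $n$ with error $O(1/n)$. They deduce a rate for the sum-of-squares hierarchy, later improved in \cite{STL}. The method is to approximate the value function in the $C^1$ norm and then shift by a constant. It does not apply here, because $V$ may have corners.

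\medskip
\noindent\textbf{Contributions and positioning.}
We truncate the two programs at degree $n$, obtaining values $\Lambda_n$ and $\Lambda_n^*$. The standing assumptions [A1]--[A2] say that the premium is monotone, has positive mean at zero reserve, and is Lipschitz in the reserve with a constant below $q$.
\begin{enumerate}
\item Under these assumptions and for every claim law, $V=\Lambda=\Lambda^*\le\Lambda_n=\Lambda_n^*\le V+K/n$ on $\R_+$. This contains the theorem of \cite{GLX}, in the corrected form explained in Remark \ref{RemCorr}.
\item The main result is of second order. Assume [A3], that is, a $C^2$ premium with an integrability bound and a claim density with $yf(y)$ bounded. Then the error is $O(1/n^2)$ at every reserve other than the corners of $V$, which are at most countably many. It is also $O(1/n^2)$ in $L^1$ on the interval carrying the polynomials. All three reinsurance classes of \cite{GLX} are covered (Theorem \ref{ThmMain}).
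\item These orders are sharp. At each corner the error is of exact order $1/n$. In an example satisfying [A3], it is of exact order $1/n^2$ on a half-line. In an example with two-point claims, it is of exact order $1/n$ on a half-line where $V$ is affine (Theorem \ref{ThmLower} and Proposition \ref{PropEx}).
\item Our test functions are allowed a corner at the origin. This matters: with exponential claims, non-decreasing certificates given by one polynomial across the origin can be limited to the order $1/n$ at every reserve (Proposition \ref{PropSingle}).
\end{enumerate}

Several ingredients are borrowed. The passage from super-solutions to duality follows \cite{BGQ,GLX}, and the correction by a constant is used in \cite{KHJ,GLX}. The option of taking slope $k$ on the negative axis is mentioned in passing in \cite[Section 5.3.4]{GLX}. The affine tail of $V$ and Proposition \ref{PropBand}(b) are versions, for this model, of the band structure of \cite{Ge,AM05}. The smoothing kernel is Jackson's. The order $1/n^2$ in $L^1$ is familiar from Freud's one-sided approximation of functions whose derivative has bounded variation \cite{Fr}.

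The new point is that smoothing preserves the non-local Hamilton--Jacobi--Bellman inequality up to $O(1/n^2)$, uniformly over treaties (Lemma \ref{LemKey}). Corners at positive reserves produce errors of the favourable sign, because both the premium and the smoothing width increase with the reserve. The corner at the origin has the unfavourable sign. It is handled by the density bound and, for non-proportional reinsurance, by moving the treaty together with the reserve.

\medskip
\noindent\textbf{Plan of the paper.}
Section \ref{S2} sets up the model and Section \ref{S3} describes the value function. The linear programs and the main theorem are in Section \ref{S4}, and the lower bounds in Section \ref{S5}. The proofs are in the Appendix.

\subsection{Notations}
We write $\R_+=[0,\infty)$, $\R_-=(-\infty,0]$ and $x^+=\max\{x,0\}$. The space of polynomials of degree at most $n$ is $\R_n[y]$. Measures are non-negative, and $\sum_\pm$ is the sum over both signs. The letters $K$ and $\kappa$ denote a large and a small positive constant. They may change from line to line and, unless stated otherwise, depend only on the data of the model.

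\section{Description of the Problem}\label{S2}
The process $N$ has intensity $\lambda>0$. The claims are independent of $N$, and are independent copies of a variable $C\ge0$ with law $F$. A treaty is a Borel function $u$ on $\R_+$ with $0\le u(y)\le y$. As in \cite{GLX}, the class $\cR$ of available treaties is one of the following:
\begin{itemize}
\item $\cR_A$, all treaties;
\item $\cR_P^{a_0}$, the treaties $u(y)=ay$ with $a\in[a_0,1]$, where $a_0\in[0,1]$ ($a_0=1$ means no reinsurance);
\item $\cR_{XL}$, the treaties $u(y)=\min\{y,a\}$ with $a\ge0$.
\end{itemize}
We give $\cR$ the $\sigma$-field generated by the map sending $u$ to the law of $u(C)$. The premium rate is $p^u(x):=\E\,p(u(C),x)$, for a given function $p:\R_+^2\to\R_+$.

\subsection{Basic Assumptions}
\begin{assumption} We always assume $k>1$ and the following.

\noindent\textbf{[A1]} The function $p$ is continuous and non-decreasing in each variable.

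\noindent\textbf{[A2]} One has $p_0:=\E\,p(C,0)\in(0,\infty)$, and there is $\ell\in[0,q)$ such that every $p^u$, $u\in\cR$, is $\ell$-Lipschitz.
\end{assumption}
This covers the setting in which \cite{GLX} builds its linear programs, with $p_0=\|p\|_0$ and $\ell=[p]_1$. Note that $p^u(x)\le p_0+\ell x$ and $\sup_up^u(0)=p_0$. We put
\[B:=\frac{p_0}{q-\ell}.\]

\begin{assumption} The following is in force only where it is mentioned.

\noindent\textbf{[A3]} (a) $F$ has a density $f$ with $f^*:=\sup_{y>0}yf(y)<\infty$.

(b) $p\in C^2(\R_+^2)$ and $\E\,m(C)<\infty$, where $m(y):=\sup\{|\partial_x^2p(z,x)|:z\le y,\ x\le2B\}$.
\end{assumption}
Part (a) holds for exponential, gamma, Weibull, lognormal, Pareto and uniform claims. Part (b) holds if $p$ is a polynomial and $C$ has moments up to its degree.

\subsection{The Model and Immediate Properties}
A strategy consists of a predictable $\cR$-valued process $u$, jointly measurable with the claim size, and two adapted, non-decreasing, c\`adl\`ag processes $L,I$ with $L_{0-}=I_{0-}=0$. The reserve is given by \eqref{Surplus}, with $X_{0-}=x\in\R$. Let $\hat X_t$ be $X_{t-}$ minus the claim retained at time $t$, if there is one. We require
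\[\Delta L_t\le(\hat X_t+\Delta I_t)^+,\qquad \E\int_{[0,\infty)}e^{-qs}dI_s<\infty .\]
Everything stops at $\sigma:=\inf\{t\ge0:X_t<0\}$, and $V$ is given by \eqref{Value}. This is the model of \cite{GLX}, with the integrability requirement put in its usual form.

\begin{proposition}\label{PropBasic}
For $x<0$, $V(x)=(V(0)+kx)^+$. For $x,h\ge0$,
\[0\le V(x)\le x+p_0/q,\qquad h\le V(x+h)-V(x)\le kh .\]
\end{proposition}

\section{The Hamilton--Jacobi--Bellman Variational Inequality}\label{S3}
For $x\ge0$ and $u\in\cR$, let
\[\cL^u\phi(x):=p^u(x)\phi'(x)+\lambda\E\,\phi(x-u(C))-(\lambda+q)\phi(x).\]

\begin{definition}
The class $\cE$ consists of the Lipschitz functions $\phi:\R\to\R_+$ such that $1\le\phi'\le k$ a.e.\ on $\R_+$ and $\phi(y)=(\phi(0)+ky)^+$ for $y<0$. The class $\cS$ of super-solutions consists of those $\phi\in\cE$ for which $\cL^u\phi\le0$ a.e.\ on $\R_+$, for every $u\in\cR$.
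\end{definition}

\begin{remark}\label{RemBasic} Let $\phi\in\cE$.
\begin{enumerate}
\item[(i)] Since $\phi$ is non-decreasing, $\cL^u\phi(y)\le p_0+\ell y-q\phi(y)$ wherever $\phi'(y)=1$. As $\phi(y)\ge y$, this is non-positive if $y\ge B$. It also follows that the element of $\cE$ equal to $y+p_0/q$ on $\R_+$ lies in $\cS$.
\item[(ii)] Let $\varepsilon\ge0$ and let $\tilde\phi\in\cE$ equal $\phi+\varepsilon/q$ on $\R_+$. Then $\phi\le\tilde\phi\le\phi+\varepsilon/q$ on $\R$, and therefore $\cL^u\tilde\phi\le\cL^u\phi-\varepsilon$.
\end{enumerate}
\end{remark}

\begin{proposition}\label{PropLeast}
$V$ is the least element of $\cS$, and $\cL^uV(x)\le0$ for all $u$ at every $x>0$ where $V$ is differentiable. Moreover, $V(x)=V(B)+x-B$ for $x\ge B$.
\end{proposition}

Apart from the affine tail, Propositions \ref{PropBasic} and \ref{PropLeast} are essentially in \cite{GLX}; we include short proofs. To go further, define for $x\ge0$
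\[Q_u(x):=(\lambda+q)V(x)-\lambda\E\,V(x-u(C)),\qquad g(x):=\min\Big\{k,\ \inf_{u\in\cR}\frac{Q_u(x)}{p^u(x)}\Big\},\]
the ratio being $+\infty$ when $p^u(x)=0$. From now on, a \emph{corner} is a point of $(0,\infty)$ at which $V$ is not differentiable.

\begin{proposition}\label{PropBand}
The right derivative $v$ of $V$ exists everywhere on $\R_+$, and there is a constant $K_0$ with the following properties.
\begin{enumerate}
\item[(a)] The function $g$ is $K_0$-Lipschitz and $1\le v\le g$. In particular,
\begin{equation}\label{Super}
p^u(x)v(x)\le Q_u(x)\qquad\text{for all }x\ge0,\ u\in\cR .
\end{equation}
\item[(b)] On each connected component of $\{g>1\}$, one has $v=1+(g-1)\chi$, where $\chi$ is $\{0,1\}$-valued, non-decreasing and right-continuous. The corners are the jump points of these functions $\chi$. They form an at most countable subset of $(0,B)$.
\item[(c)] The function $V(x)+K_0x^2/2$ is convex on $\R_+$.
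\item[(d)] If $x\ge0$ is not a corner, there is $M_x<\infty$ such that $|v(y)-v(x)|\le M_x|y-x|$ for all $y\ge0$. If there are no corners, one can take $M_x=K_0$.
\end{enumerate}
\end{proposition}

\section{Linear Programming Arguments}\label{S4}
\subsection{Occupation Measures}
A \emph{test function} is a function $\phi\in C^1(\R)$ that has a bounded derivative and is constant near $-\infty$. For $x\ge0$, let $\Theta(x)$ be the set of quadruples of finite measures $\gamma_0$ on $\R$, $\gamma_1$ on $\R_+\times\cR$, $\gamma_2$ on $\R_+$ and $\gamma_3$ on $\R$ such that $y^+$ is integrable for $\gamma_0$ and $\gamma_1$ and, for all test functions,
\begin{equation}\label{Adjoint}
\int\phi\,d\gamma_0=\phi(x)+\int\cL^u\phi(y)\,\gamma_1(dy,du)+\int\phi'\,d\gamma_3-\int\phi'\,d\gamma_2 .
\end{equation}
The four measures record, with discounting, the final reserve, the running reserve and treaty, the dividends and the injections. Set
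\[\Lambda(x):=\sup_{\gamma\in\Theta(x)}\big\{\gamma_2(\R_+)-k\gamma_3(\R)\big\},\qquad \Lambda^*(x):=\inf_{\phi\in\bF}\phi(x),\]
where
\[\bF:=\big\{\phi\in C^1(\R;\R_+):\ \phi'\le k\text{ on }\R;\ \ \phi'\ge1\text{ and }\cL^u\phi\le0\text{ on }\R_+\text{ for all }u\big\}.\]
Compared with \cite{GLX}, we keep only the marginals that enter \eqref{Adjoint}, and we drop the a priori mass bounds, which are not needed.

\begin{remark}\label{RemCorr}
In the arXiv version of \cite{GLX}, the reserve variable of $\gamma_3$ ranges over $\R_+$, and the first of the two dual formulas of Theorem 4.1 imposes $\phi'\le k$ on $\R_+$ only. Rescues take place at negative reserves, and in both places $\R_+$ must be replaced by $\R$. Section \ref{ProofSingle} gives an example in which the values would otherwise fall strictly below $V(0)$. The second dual formula of that theorem is the above $\Lambda^*$.
\end{remark}

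\subsection{The Programs of Degree $n$}
Let $n\ge1$. For $P\in\R_n[y]$, define
\[\phi_P(y):=\begin{cases}(P(0)+ky)^+,&y<0,\\ P(y),&0\le y\le B,\\ P(B)+y-B,&y>B.\end{cases}\]
When $\cL^u\phi_P$ is evaluated on $[0,B]$, the derivative is $P'$, including at the endpoints. The dual program is
\[\Lambda_n^*(x):=\inf_{P\in\bF_n}\phi_P(x),\qquad
\bF_n:=\big\{P\in\R_n[y]:\ 1\le P'\le k,\ \cL^u\phi_P\le0\text{ on }[0,B]\text{ for all }u\big\}.\]
Its constraints become linear once the largest deficit $\rho\ge0$ to be rescued is treated as a control. Indeed, put
\begin{align*}
\cA^{u,\rho}P(y)&:=p^u(y)P'(y)-(\lambda+q)P(y)+\lambda\E\big[P((y-u(C))^+)\one_{u(C)\le y+\rho}\big],\\
i^{u,\rho}(y)&:=\lambda\E\big[(u(C)-y)^+\one_{u(C)\le y+\rho}\big].
\end{align*}
Then, for $y\in[0,B]$,
\begin{equation}\label{Linear}
\cL^u\phi_P(y)=\max_{\rho\ge0}\big\{\cA^{u,\rho}P(y)-k\,i^{u,\rho}(y)\big\},
\end{equation}
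and the maximum is reached at $\rho=P(0)^+/k$.

For $x\in[0,B]$, let $\Theta_n(x)$ be the set of triples of finite measures $\mu_1$ on $[0,B]\times\cR\times\R_+$ and $\mu_2,\mu_3$ on $[0,B]$ that satisfy the $n+1$ equations
\begin{equation}\label{Moments}
P(x)+\int\cA^{u,\rho}P(y)\,d\mu_1+\int P'\,d\mu_3-\int P'\,d\mu_2=0,\qquad P=1,y,\dots,y^n .
\end{equation}
The primal program is
\[\Lambda_n(x):=\sup_{\mu\in\Theta_n(x)}\Big\{\mu_2([0,B])-k\mu_3([0,B])-k\int i^{u,\rho}(y)\,d\mu_1\Big\}.\]
For $x>B$ we set $\Lambda_n(x):=\Lambda_n(B)+x-B$.

\subsection{The Duality Result}
\begin{theorem}\label{ThmMain}
Assume \textup{[A1]--[A2]}, and let $\cR$ be any of the three classes.
\begin{enumerate}
\item For all $x\ge0$ and $n\ge1$,
\[V(x)=\Lambda(x)=\Lambda^*(x)\le\Lambda_n(x)=\Lambda_n^*(x).\]
The infimum defining $\Lambda_n^*(x)$ is attained. The supremum defining $\Lambda_n$ may be restricted to atomic measures with at most $n+1$ atoms in total.
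\item For all $x\ge0$ and $n\ge1$, $\Lambda_n^*(x)-V(x)\le K/n$.
\item Assume also \textup{[A3]}. For every $x\ge0$ that is not a corner, there is $K_x<\infty$ such that
\[\Lambda_n^*(x)-V(x)\le\frac{K_x}{n^2}\qquad(n\ge1).\]
This applies in particular to $x=0$ and to all $x\ge B$. If there are no corners, $K_x$ can be taken independent of $x$. With or without corners,
\[\int_0^B\big(\Lambda_n^*(x)-V(x)\big)\,dx\le\frac K{n^2}.\]
\end{enumerate}
For each $n$, the bounds in 2 and 3 hold with $\Lambda_n^*$ replaced by $\phi_{P_n}$, for a single $P_n\in\bF_n$.
\end{theorem}

Because one polynomial serves all reserves, the bounds can be integrated against a terminal measure. This is the form in which the dual enters the backward step of \cite[Section 5.3]{GLX}.

\section{Optimality of the Rates}\label{S5}
\begin{theorem}\label{ThmLower}
Assume \textup{[A1]--[A2]} and suppose that $V$ has a corner $c$. Let $b:=\sup\{x:v(x)>1\}$, so that $c<b\le B$.
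\begin{enumerate}
\item There is $\kappa>0$ such that, for all $n\ge1$,
\[\Lambda_n^*(x)-V(x)\ge\frac\kappa n\quad\text{for }|x-c|\le\frac\kappa n,\qquad \int_0^B(\Lambda_n^*-V)\,dx\ge\frac{\kappa^2}{n^2}.\]
\item Suppose that $\cR=\cR_P^{a_0}$ with $a_0>0$, and that $F$ has a density bounded away from zero on compact subsets of $(0,\infty)$. Then $\Lambda_n^*(x)-V(x)\ge\kappa/n^2$ for all $x\ge b$ and $n\ge1$.
\end{enumerate}
Here $\kappa$ may depend on $c$.
\end{theorem}

The next result shows that corners do occur under [A3], and that [A3](a) cannot be removed from Theorem \ref{ThmMain}.

\begin{proposition}\label{PropEx}
Take $p\equiv1$, $\lambda=q=1/2$, $k=10$ and no reinsurance, so that $B=2$.
\begin{enumerate}
\item There is a claim law satisfying \textup{[A3]} for which $V$ has a corner and, for all $x\ge2$ and $n\ge1$,
\[\kappa/n^2\le\Lambda_n^*(x)-V(x)\le K/n^2 .\]
\item There is a two-point claim law for which $V$ is affine on $[9/20,\infty)$ and, for all $x\ge9/20$ and $n\ge1$,
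\[\kappa/n\le\Lambda_n^*(x)-V(x)\le K/n .\]
\end{enumerate}
\end{proposition}

The algorithm of \cite{GLX} uses one polynomial on an interval around the origin. Our last result explains why we depart from this.

\begin{proposition}\label{PropSingle}
Take $p\equiv2$, $\lambda=q=1$, any $k>1$, exponential claims of mean $1$ and no reinsurance. Then $\Lambda_1^*=V$ on $\R_+$. However, for each $a>0$ there is $\kappa>0$ with the following property. Every non-decreasing $\phi\in\bF$ that is a polynomial of degree at most $n$ on $[-a,a]$ satisfies $\phi-V\ge\kappa/n$ on $\R_+$.
\end{proposition}

\section*{Conclusions}
Under [A1]--[A3], degree $O(\varepsilon^{-1/2})$ is enough to certify the value to within $\varepsilon$ at a given reserve, unless that reserve is a corner. At a corner, the necessary degree is of order $\varepsilon^{-1}$. These estimates concern the truncation of the degree. The inequalities defining $\bF_n$ are still imposed for all $y\in[0,B]$ and $u\in\cR$, and we do not estimate the further error caused by replacing them with sum-of-squares certificates.

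\section{Appendix}
\subsection{Proofs of Propositions \ref{PropBasic} and \ref{PropLeast}}
\begin{lemma}\label{LemWeak}
For every $\phi\in\cS$, one has $V\le\Lambda\le\phi$ and $\Lambda^*\le\phi$ on $\R_+$.
\end{lemma}
\begin{proof}
Fix $x\ge0$, a strategy and $t>0$, and let $\tau=\min\{t,\sigma\}$. Denote by $L^c,I^c$ the continuous parts of $L,I$, and define
\begin{align*}
\int\psi\,d\gamma_0&=\E\big[e^{-q\tau}\psi(X_\tau)\big],\qquad \int\psi\,d\gamma_1=\E\int_0^\tau e^{-qs}\psi(X_s,u_s)\,ds,\\
\int\psi\,d\gamma_2&=\E\Big[\int_0^\tau e^{-qs}\psi(X_s)\,dL^c_s+\sum_{s\le\tau}e^{-qs}\int_{X_s}^{X_s+\Delta L_s}\psi(y)\,dy\Big],\\
\int\psi\,d\gamma_3&=\E\Big[\int_0^\tau e^{-qs}\psi(X_s)\,dI^c_s+\sum_{s\le\tau}e^{-qs}\int_{\hat X_s}^{\hat X_s+\Delta I_s}\psi(y)\,dy\Big].
\end{align*}
By Gronwall's lemma, $\sup_{s\le\tau}X_s^+\le(x+p_0t+I_t)e^{\ell t}$. Also $L_\tau\le x+I_t+\int_0^\tau(p_0+\ell X_s)ds$. Both bounds are integrable, so the measures are finite and have the required moments. The change of variables formula for $e^{-qs}\phi(X_s)$, with $\phi$ a test function and the claim jumps compensated, gives \eqref{Adjoint}. Thus $\gamma\in\Theta(x)$. As $t\to\infty$, $\gamma_2(\R_+)-k\gamma_3(\R)$ tends to the gain of the strategy. Hence $V\le\Lambda$.

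Now let $\phi\in\cS$ and $\psi(y):=\delta^{-1}\int_0^\delta\phi(y+s)\,ds$. This is a test function, and $\psi\le\phi+k\delta$. Since $p^u$ is non-decreasing and $\phi'\ge0$,
\[\cL^u\psi(y)\le\delta^{-1}\int_0^\delta\cL^u\phi(y+s)\,ds\le0\qquad(y\ge0).\]
So $\psi\in\bF$ and $\Lambda^*\le\psi$. For any $\gamma\in\Theta(x)$, \eqref{Adjoint} gives $0\le\psi(x)+k\gamma_3(\R)-\gamma_2(\R_+)$, so $\Lambda\le\psi$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropBasic}]
Doing nothing gives $V\ge0$. The upper bound follows from Lemma \ref{LemWeak} and Remark \ref{RemBasic}(i). Paying or injecting an extra amount $h$ at time $0$ gives the bounds on the increments. A strategy started at $x<0$ either is bankrupt at once, with gain at most $0$, or injects at least $|x|$ at time $0$. Strategies of the second kind are exactly the strategies started at $0$, with an extra cost $k|x|$.
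\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLeast}]
By Proposition \ref{PropBasic}, $V\in\cE$. Fix $u\in\cR$ and $x,t,\varepsilon>0$, and let $\Phi$ solve $\Phi'=p^u(\Phi)$, $\Phi_0=x$. Use the treaty $u$, without dividends or injections, until $\min\{t,\tau_1\}$, and let $y\le\Phi_t$ be the reserve reached. If $y<-V(0)/k$, go bankrupt. Otherwise inject up to the first point of $\varepsilon\mathbb Z\cap[y^+,\infty)$ and follow an $\varepsilon$-optimal strategy from there. Only finitely many grid points are involved, so this is a strategy, and its continuation gain is at least $V(y)-(k+1)\varepsilon$. Letting $\varepsilon\to0$, we get
\[V(x)\ge e^{-(\lambda+q)t}V(\Phi_t)+\int_0^t\lambda e^{-(\lambda+q)s}\,\E\,V(\Phi_s-u(C))\,ds .\]
If $V'(x)$ exists, subtracting $V(x)$, dividing by $t$ and letting $t\to0$ gives $\cL^uV(x)\le0$. So $V\in\cS$, and it is the least element by Lemma \ref{LemWeak}.

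Let $\phi$ equal $V$ on $(-\infty,B]$ and have slope $1$ beyond $B$. By Remark \ref{RemBasic}(i), $\phi\in\cS$. Since $\phi\le V$, it follows that $\phi=V$.
\end{proof}

\subsection{Proof of Proposition \ref{PropBand}}
\emph{Step 1: the function $g$.} At points of differentiability, $p^u\le p^uV'\le Q_u$. By continuity,
\begin{equation}\label{pQ}
p^u\le Q_u\quad\text{on }\R_+ .
\end{equation}
At $x=0$ this gives $V(0)\ge p_0/(\lambda+q)>0$. Since $V$ is non-decreasing, $Q_u\ge qV(0)$. Also, $Q_u$ is $(\lambda+q)k$-Lipschitz. Using \eqref{pQ}, we get
\[|(p^u/Q_u)'|\le\frac{\ell+(\lambda+q)k}{qV(0)}\quad\text{a.e.}\]
So $1/g=\max\{1/k,\sup_up^u/Q_u\}$ is Lipschitz with values in $[1/k,1]$. Hence $g$ is Lipschitz, with some constant $K_0$. Moreover $1\le V'\le g$ a.e. Consequently, at a point where $g=1$, $V$ is differentiable (from the right, if the point is $0$) and $v=1$.

\emph{Step 2: local form of $V$.} Let $g(x_0)>1$ and $\omega:=(\lambda+q)/(qV(0))$, so that $\omega Q_u\ge\lambda+q$. Choose a neighbourhood $[\alpha,\beta]$ of $x_0$ in $\R_+$ so short that $g\cdot(1-\omega k(\beta-\alpha))>1$ on it. On this interval, define
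\[D(x):=\int_x^\beta(g-V')(s)\exp\Big(-\omega\int_x^sg\Big)ds,\qquad Y:=V-D .\]
Then $0\le D\le k(\beta-\alpha)$ and $Y'=g(1-\omega D)\in(1,k]$. Put
\[\phi(x):=\max\{V(\alpha)+x-\alpha,\ Y(x)\}\ \text{ on }[\alpha,\beta],\qquad\phi:=V\ \text{ elsewhere}.\]
The two definitions agree at $\alpha$ and $\beta$, so $\phi\in\cE$, and $\phi\le V$. Outside $[\alpha,\beta]$ we have $\cL^u\phi\le\cL^uV\le0$ a.e.

Inside, let $\Delta:=V-\phi\in[0,D]$. Then $\phi'\le g(1-\omega\Delta)$ a.e.: equality holds where $\phi=Y$, and elsewhere $\phi'=1$. Therefore
\[p^u\phi'\le Q_u(1-\omega\Delta)\le Q_u-(\lambda+q)\Delta .\]
Using $\phi\le V$ in the jump term, we obtain $\cL^u\phi\le p^u\phi'-Q_u+(\lambda+q)\Delta\le0$. Thus $\phi\in\cS$, and $\phi=V$ by minimality.

Since $Y'>1$, there is $c\in[\alpha,\beta]$ such that $V$ has slope $1$ on $[\alpha,c]$ and $V=Y$ on $[c,\beta]$. On the latter interval $D=0$. So $v=1$ on $[\alpha,c)$ and $v=g$ on $[c,\beta)$.

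\emph{Step 3: conclusion.} Steps 1 and 2 give the existence of $v$ and (a). On $\{g>1\}$, the function $\chi=\one_{v=g}$ is right-continuous and locally non-decreasing, hence non-decreasing on each component. Each component thus holds at most one corner. At a corner $v>1$, whereas $v=1$ on $[B,\infty)$. This proves (b).

Let $0\le x<y$. If $g(z)=1$ for some $z\in[x,y]$, then
\[|v(y)-v(x)|\le(g(y)-1)+(g(x)-1)\le K_0(y-x).\]
Otherwise $x$ and $y$ lie in one component. If $\chi(x)=\chi(y)$, the same bound on $|v(y)-v(x)|$ holds. If not, there is a corner in $(x,y]$ and $v(x)=1\le v(y)$. In all cases $v(y)-v(x)\ge-K_0(y-x)$, which is (c). The last claim of (d) also follows.

Finally, let $x$ not be a corner. If $g(x)=1$, take $M_x=K_0$. If $g(x)>1$, then $\chi$ is constant near $x$, so $v$ is Lipschitz near $x$. As $v$ is bounded, (d) follows.\qed

\subsection{Proof of Theorem \ref{ThmMain}, Assertion 1}
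Lemma \ref{LemWeak} with $\phi=V$ gives $\Lambda=V$ and $\Lambda^*\le V$. Any $\phi\in\bF$ dominates $(\phi(0)+ky)^+$ on $\R_-$, and replacing it there by this function gives an element of $\cS$. Hence $\phi\ge V$ on $\R$, and $\Lambda^*=V$.

By \eqref{Linear}, $\bF_n$ is the solution set of the linear system
\begin{equation}\label{System}
\cA^{u,\rho}P(y)\le k\,i^{u,\rho}(y),\quad P'(y)\ge1,\quad P'(y)\le k\qquad(y\in[0,B],\ u\in\cR,\ \rho\ge0).
\end{equation}
It contains $y+p_0/q$. The two inequalities $\cA^{u,0}P(0)\le0$ and $P'(0)\ge1$ force $P(0)\ge0$. So, for $P\in\bF_n$, we have $\phi_P\in\cE$, and $\phi_P\in\cS$ by Remark \ref{RemBasic}(i). Therefore
\begin{equation}\label{Above}
\phi_P\ge V\ \text{ on }\R\qquad\text{for all }P\in\bF_n .
\end{equation}

For the remaining claims we may take $x\in[0,B]$. Integrating \eqref{System} against $\mu\in\Theta_n(x)$ and using \eqref{Moments} gives $\Lambda_n(x)\le\Lambda_n^*(x)$.

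The converse is a standard compactness argument of semi-infinite programming. Let $\Sigma_0$ be the subsystem made of $\cA^{u,0}P(0)\le0$ for one treaty $u$, and of $1\le P'\le k$ at $n$ distinct points, one of which is $0$. It bounds the coefficients of $P'$ and forces $P(0)\ge0$. So, for each $s\in\R$, its solutions with $P(x)\le s$ form a compact set. In particular, $\Lambda_n^*(x)$ is attained.

If $s<\Lambda_n^*(x)$, no point of this compact set satisfies \eqref{System}. Hence some finite subsystem $\Sigma\supset\Sigma_0$ has no solution with $P(x)\le s$. The finite linear program of minimising $P(x)$ under $\Sigma$ is feasible and has value at least $s$. Its dual has the same value, and has a basic optimal solution with at most $n+1$ non-zero multipliers. These multipliers are the weights of an atomic element of $\Theta_n(x)$, and the dual objective is the one defining $\Lambda_n$. So $\Lambda_n(x)\ge s$.\qed

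\subsection{Proof of Theorem \ref{ThmMain}, Assertions 2 and 3}
Let $\zeta(\theta):=B(1-\cos\theta)$. Its range is $[0,2B]$, but we only parametrise the lower half: for $x\in[0,B]$, let $\theta_x\in[0,\pi/2]$ solve $\zeta(\theta_x)=x$. For $t\in[0,\pi]$, set
\[z_\pm(x):=\zeta(\theta_x\pm t)=x+r(x)\pm h(x),\]
where
\[r(x)=(B-x)(1-\cos t),\qquad h(x)=\sqrt{x(2B-x)}\,\sin t .\]
The function $h$ is non-decreasing on $[0,B]$, and
\begin{equation}\label{Geom}
0\le r(x)\le Bt^2/2,\qquad h(x)\le Bt,\qquad h(x)^2\le2Bxt^2,\qquad|z_\pm(x)-x|\le Bt .
\end{equation}
Define
\[W_t(y):=\tfrac12\sum_\pm V(z_\pm(y))\ \text{ for }y\in[0,B],\qquad W_t(y):=V(y)\ \text{ for }y<0,\]
and, for $x\in[0,B]$, the residual
\[R_t^u(x):=p^u(x)\,\tfrac12\sum_\pm v(z_\pm(x))+\lambda\E\,W_t(x-u(C))-(\lambda+q)W_t(x).\]

\begin{lemma}\label{LemKey}
For all $x\in[0,B]$, $t\in[0,\pi]$ and $u\in\cR$, one has $R_t^u(x)\le Kt$. Under \textup{[A3]}, $R_t^u(x)\le Kt^2$.
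\end{lemma}

\begin{proof}
Write $h=h(x)$ and $z_\pm=z_\pm(x)$.

\emph{Step 1: the first-order bound.} Since $h(\cdot)$ is non-decreasing,
\begin{equation}\label{Crude}
|W_t(y)-V(y)|\le k(h+Bt^2/2)\qquad(y\le x).
\end{equation}
By \eqref{Super} and the Lipschitz bounds on $p^u$ and $Q_u$, we have $p^u(x)v(z_\pm)\le Q_u(x)+K|z_\pm-x|$. Together these give
\[R_t^u(x)\le K(h+t^2)\le Kt .\]
If $h=0$ or $x\le4h$, then \eqref{Geom} yields $h\le8Bt^2$, and the second claim follows too. From now on, assume [A3] and $0<4h<x$.

\emph{Step 2: moving the treaty.} We construct $u_\pm\in\cR$ and a Borel set $A$ of claim sizes with three properties.
\begin{enumerate}
\item[(T1)] $u-h\le u_-\le u\le u_+\le u+h$, and $u_+(y)\le2B$ whenever $u_+(y)\ne u_-(y)$.
\item[(T2)] Each $y\notin A$ is either \emph{far}, meaning that $|x-u(y)|\ge h$ and $u_\pm(y)=u(y)$, or \emph{near}, meaning that $|x-u(y)|<h$ and $u_\pm(y)=u(y)\pm h$.
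\item[(T3)] $hF(A)\le Kt^2$.
\end{enumerate}
Let $G:=(x-2h,x+2h)\subset(0,2B)$.
\begin{itemize}
\item For $\cR_P^{a_0}$, take $u_\pm=u$ and $A=u^{-1}(G)$. Every $y\notin A$ is far.
\item For $\cR_A$, take $A=G$. Put $u_\pm=u\pm h$ on $\{y\ge x+2h:|x-u(y)|<h\}$, and $u_\pm=u$ elsewhere. On the first set $u_\pm(y)\in G$, so $0\le u_\pm(y)\le y$. Sizes $y\le x-2h$ are far because $u(y)\le y$.
\item For $\cR_{XL}$, with $u(y)=\min\{y,a\}$, take $A=G$. If $|a-x|\ge h$, put $u_\pm=u$; every $y\notin A$ is far, since $u(y)\in\{y,a\}$. If $|a-x|<h$, put $u_\pm(y)=\min\{y,a\pm h\}$. Then $a\pm h\in G$, so sizes $y\le x-2h$ are far and sizes $y\ge x+2h$ are near.
\end{itemize}
Thus (T1) and (T2) hold. In each case $A$ is empty or a dilate of $G$. By [A3](a),
\[F(A)\le f^*\log\frac{x+2h}{x-2h}\le\frac{8f^*h}{x},\]
and (T3) follows from $h^2\le2Bxt^2$.

\emph{Step 3: the jump term.} Fix a claim size $y$ and put $\eta:=x-u(y)\le x$. We claim that
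\begin{equation}\label{JumpPt}
W_t(\eta)\le\tfrac12\sum_\pm V(x\pm h-u_\pm(y))+Kt^2+Kh\one_A(y).
\end{equation}
For $y\in A$, this follows from \eqref{Crude} and (T1).

If $y$ is far, the average on the right is $\frac12\sum_\pm V(\eta\pm h)$. When $\eta\le-h$, \eqref{JumpPt} holds because $V$ is convex on $\R_-$. When $\eta\ge h$, we use $h(\eta)\le h$. Symmetric averages of a convex function increase with the radius, so Proposition \ref{PropBand}(c) gives
\[W_t(\eta)\le\tfrac12\sum_\pm V(\eta\pm h(\eta))+kr(\eta)\le\tfrac12\sum_\pm V(\eta\pm h)+\tfrac12K_0h^2+kr(\eta).\]

If $y$ is near, the average on the right is $V(\eta)$, and there is nothing to prove when $\eta<0$. When $0\le\eta<h$, the points $\eta$ and $z_\pm(\eta)$ lie in $[0,2Bt]$. By Proposition \ref{PropBand}(d) at the origin,
\[|V(z)-V(0)-v(0)z|\le M_0z^2/2\qquad(z\ge0).\]
Hence $W_t(\eta)-V(\eta)\le v(0)r(\eta)+Kt^2\le Kt^2$. This proves \eqref{JumpPt}.

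Now integrate in $y$. By (T3), and since $z_\pm\ge x\pm h$ and $V$ is non-decreasing,
\begin{equation}\label{Jump}
\E\,W_t(x-u(C))\le\tfrac12\sum_\pm\E\,V(z_\pm-u_\pm(C))+Kt^2 .
\end{equation}

\emph{Step 4: the premium term.} Let $p_\pm:=p^{u_\pm}(z_\pm)$ and $v_\pm:=v(z_\pm)$. By [A1], [A2], (T1) and the Lipschitz property of $p$ on $[0,2B]^2$,
\begin{equation}\label{Odd}
0\le p_+-p_-\le Kh .
\end{equation}
Next, for every claim size $y$,
\[\tfrac12\sum_\pm p(u_\pm(y),x\pm h)\ge p(u(y),x)-(K+m(y))h^2-Kh\one_A(y).\]
For far $y$, this is Taylor's formula in the second variable. For near $y$, it is Taylor's formula in both variables inside $[0,2B]^2$. For $y\in A$, (T1) allows us to replace $u_\pm(y)$ by $u(y)$ at a cost $Kh$, after which we argue as for far $y$. Integrating, and using (T3) and $z_\pm\ge x\pm h$, we get
\[\tfrac12(p_++p_-)\ge p^u(x)-Kt^2 .\]
By Proposition \ref{PropBand}(c), $v_+-v_-\ge-2K_0h$. Together with \eqref{Odd} and $0\le v_\pm\le k$, this gives
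\begin{equation}\label{Drift}
\tfrac12\sum_\pm p_\pm v_\pm=\frac{(p_++p_-)(v_++v_-)}4+\frac{(p_+-p_-)(v_+-v_-)}4\ge p^u(x)\frac{v_++v_-}2-Kt^2 .
\end{equation}

Finally, \eqref{Jump}, \eqref{Drift} and \eqref{Super} yield
\[R_t^u(x)\le\tfrac12\sum_\pm\big(p^{u_\pm}(z_\pm)v(z_\pm)-Q_{u_\pm}(z_\pm)\big)+Kt^2\le Kt^2 .\qedhere\]
\end{proof}

\noindent\emph{Construction of the polynomial.}
Let $J_n$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(jt/2)/\sin(t/2))^4$, where $j=\lceil n/2\rceil$. This is Jackson's kernel. It is an even trigonometric polynomial of degree $2j-2\le n-1$, and $\int t^2J_n(t)\,dt\le K/n^2$ with an absolute constant \cite[Chapter 7, \S2]{DL}. Write $\langle\psi(t)\rangle:=2\int_0^\pi\psi(t)J_n(t)\,dt$, so that $\langle t^2\rangle\le K/n^2$ and $\langle t\rangle\le K/n$.

The function $\theta\mapsto\int v(\zeta(\theta+t))J_n(t)\,dt$ is an even trigonometric polynomial of degree at most $n-1$. It is therefore an algebraic polynomial of degree at most $n-1$ in $\zeta(\theta)$. So there is $P\in\R_n[y]$ with
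\[P(0)=V(0),\qquad P'(x)=\Big\langle\tfrac12\sum_\pm v(z_\pm(x))\Big\rangle\in[1,k]\qquad(x\in[0,B]).\]
We claim that
\begin{equation}\label{Commute}
|P(x)-\langle W_t(x)\rangle|\le K/n^2\qquad(x\in[0,B]).
\end{equation}
Put $\theta=\theta_x$. Then $P(x)-V(0)=\int_{-\pi}^\pi\Psi(t)J_n(t)\,dt$, where $\Psi(t)=B\int_0^\theta v(\zeta(\alpha+t))\sin\alpha\,d\alpha$. From $\sin\alpha=\sin(\alpha+t)\cos t-\cos(\alpha+t)\sin t$, we get
\[\Psi(t)=\cos t\,\big[V(\zeta(\theta+t))-V(\zeta(t))\big]-B\sin t\int_t^{\theta+t}v(\zeta(\alpha))\cos\alpha\,d\alpha .\]
The first term differs from $V(\zeta(\theta+t))-V(0)$ by at most $Kt^2$. In the second term, replacing $\int_t^{\theta+t}$ by $\int_0^\theta$ costs at most $2kBt^2$, and leaves an odd function of $t$, whose integral against $J_n$ vanishes. This proves \eqref{Commute}.

On the negative axis, $\phi_P=V=W_t$. By \eqref{Commute} and Lemma \ref{LemKey}, for all $u$ and $x\in[0,B]$,
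\[\cL^u\phi_P(x)\le\langle R_t^u(x)\rangle+K/n^2\le\varepsilon_n,\]
where $\varepsilon_n=K/n$ in general and $\varepsilon_n=K/n^2$ under [A3]. By Remark \ref{RemBasic}(ii), $P_n:=P+\varepsilon_n/q$ belongs to $\bF_n$. On $[0,B]$,
\begin{equation}\label{Error}
0\le P_n-V\le\langle W_t-V\rangle+K\varepsilon_n .
\end{equation}
On $[B,\infty)$, the difference $\phi_{P_n}-V$ is constant, by Proposition \ref{PropLeast}. It remains to estimate $W_t-V$ on $[0,B]$.

\medskip
\noindent\emph{The three estimates.}
First, $|W_t-V|\le kBt$ by \eqref{Geom}. With \eqref{Error}, this gives assertion 2.

Second, if $x\in[0,B]$ is not a corner, then $V(z)\le V(x)+v(x)(z-x)+M_x(z-x)^2/2$ for $z\ge0$. Hence
\[W_t(x)-V(x)\le kr(x)+M_xB^2t^2/2\le K(1+M_x)t^2 .\]
This gives the pointwise bound in assertion 3. It is uniform when there are no corners, since then $M_x=K_0$.

Third, let $U:=V\circ\zeta$. By Proposition \ref{PropBand}(c), $v$ has bounded variation on $[0,2B]$. So $U'(\theta)=Bv(\zeta(\theta))\sin\theta$ has bounded variation over a period, and
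\[\int_0^{2\pi}|U'(\theta+s)-U'(\theta-s)|\,d\theta\le Ks\qquad(s\ge0).\]
Since $|\zeta'|\le B$,
\[\int_0^B|W_t-V|\,dx\le\frac B2\int_0^{2\pi}\int_0^t|U'(\theta+s)-U'(\theta-s)|\,ds\,d\theta\le Kt^2 .\]
With \eqref{Error}, this gives the integral bound.\qed

\subsection{Proof of Theorem \ref{ThmLower}}
We use Bernstein's inequality \cite[Chapter 4, \S1]{DL}: a polynomial $S$ of degree at most $n$ satisfies
\[|S'(y)|\le\frac{n\max_{[\alpha,\beta]}|S|}{\sqrt{(y-\alpha)(\beta-y)}}\qquad(\alpha<y<\beta).\]

1. Let $P\in\bF_n$, and fix $\delta_0>0$ with $[c-2\delta_0,c+2\delta_0]\subset(0,B)$. Since $|P'|\le k$ on $[0,B]$, we have $|P''|\le K_1n$ on the smaller interval, with $K_1$ independent of $P$ and $n$. Let $j>0$ be the jump of $v$ at $c$. The function $V(y)-j(y-c)^++K_0y^2/2$ is still convex on $\R_+$.

Take $\eta=\delta/n$ with $0<\delta\le\delta_0$, and let $|x-c|\le\eta/2$. By \eqref{Above},
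\[P(x)\ge\tfrac12\sum_\pm V(x\pm\eta)-\tfrac12K_1n\eta^2\ge V(x)+\tfrac14j\eta-\tfrac12(K_0+K_1n)\eta^2 .\]
If also $\delta\le j/(4(K_0+K_1))$, this gives $P(x)-V(x)\ge j\delta/(8n)$. The pointwise bound follows. Integrating it and using $\Lambda_n^*\ge V$ gives the integral bound.

2. We first show that $g(b)=1$. Otherwise, the component of $\{g>1\}$ containing $b$ has a point $x\le b$ with $\chi(x)=1$. Then $v>1$ just to the right of $b$, which contradicts the definition of $b$.

Since the $Q_u(b)$ are bounded, it follows that $\sup_u\{p^u(b)-Q_u(b)\}=0$. Let $P\in\bF_n$ and $D:=\phi_P-V\ge0$. As $P'(b)\ge1$,
\[0\ge\cL^u\phi_P(b)\ge p^u(b)-Q_u(b)+\lambda\E\,D(b-u(C))-(\lambda+q)D(b).\]
Also, $D$ is non-decreasing on $[b,\infty)$, where $v=1$. So, for any claim law and any class $\cR$,
\begin{equation}\label{Spread}
D(x)\ge\frac\lambda{\lambda+q}\inf_{u\in\cR}\E\,D(b-u(C))\qquad(x\ge b).
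\end{equation}
Under the hypotheses of assertion 2, the densities $f(y/a)/a$ of the variables $aC$, $a\in[a_0,1]$, have a common positive lower bound near $b-c>0$. By assertion 1, the right side of \eqref{Spread} is then at least $\kappa/n^2$.\qed

\subsection{Proof of Proposition \ref{PropEx}}
There is only one treaty, so we drop $u$. Here $Q(x)=V(x)-\frac12\E\,V(x-C)$ and $g=\min\{10,Q\}$. By \eqref{pQ}, $Q\ge1$, and in particular $V(0)\ge1$. Put $d:=9/20$.

\emph{Step 1: claims equal to $d$.} Let $Y$ solve
\[Y'=Y-\tfrac12(1+10(x-d))^+\ \text{ on }[0,d],\qquad Y(d)=\tfrac32 .\]
Then $Y'=5-4e^{x-d}$ on $[0.35,d]$ and $Y=Y'=Ae^{x-0.35}$ on $[0,0.35]$, where $A=5-4e^{-0.1}\in(1.38,1.39)$. Since $Y(0)<1$ and $Y(0.35)>1.35$, convexity gives a unique $c\in(0,0.35)$ with $Y(c)=1+c$. Let $V_0\in\cE$ be given by
\[V_0(x)=1+x\ \text{ on }[0,c],\qquad V_0=Y\ \text{ on }[c,d],\qquad V_0(x)=\tfrac32+x-d\ \text{ on }[d,\infty).\]
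Its slopes on $\R_+$ lie in $[1,A]$. On the three intervals, $\cL V_0$ equals, respectively,
\[-x,\qquad0,\qquad\tfrac12\big(V_0(x-d)-1\big)-(x-d).\]
All three are non-positive, since $A<2$. So $V_0\in\cS$ and $V\le V_0$.

Conversely, $V(0)\ge1$, and $Q(d)\ge1$ gives $V(d)\ge3/2$. So $V\ge V_0$ on the first and third intervals. On $[0,d]$, the inequality $V'\le Q$ gives $(V-Y)'\le V-Y$. As $V(d)\ge Y(d)$, it follows that $V\ge Y$ there. Hence $V=V_0$, and $c$ is a corner because $Y'(c)=1+c>1$.

Let $g_0$ be the corresponding function $g$. It equals $1+x$ on $[0,c]$ and $Y'$ on $[c,d]$, and it is at least $\min\{10,1+0.3(x-d)\}$ on $[d,\infty)$.

\emph{Step 2: the corner persists.} Let $C,C'$ be two claim variables on one probability space, and let $w:=\E|C-C'|$. On $\cE$, their generators differ by at most $\lambda kw$. By Remark \ref{RemBasic}(ii) and minimality, their value functions differ by at most $10w$. Their functions $g$ then differ by at most $20w$.

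Fix $0<\alpha<c<\beta<0.35$. If $\E|C-d|$ is small, then $g\ge1+\alpha/2$ on $[\alpha,\beta]$. By Proposition \ref{PropBand}(b), there is $c_F\in[\alpha,\beta]$ with $v=1$ on $[\alpha,c_F)$ and $v=g$ on $[c_F,\beta)$. It is determined by
\[\int_{c_F}^\beta(g-1)\,dx=V(\beta)-V(\alpha)-(\beta-\alpha).\]
So $c_F$ depends continuously on $C$ in $L^1$, and equals $c$ when $C\equiv d$. For $\E|C-d|$ small, it lies in $(\alpha,\beta)$ and is a corner.

\emph{Step 3: assertion 1.} Let $F$ be the mixture of the uniform law on $[d,d+\varepsilon]$, with weight $1-\varepsilon$, and the exponential law of mean $1$, with weight $\varepsilon$. Then [A3] holds and $f(y)\ge\varepsilon e^{-y}$. For small $\varepsilon$, Step 2 provides a corner. Theorems \ref{ThmMain} and \ref{ThmLower} give the two bounds. The upper one is uniform because $\Lambda_n^*-V$ is constant on $[B,\infty)$.

\emph{Step 4: assertion 2.} Let $F=(1-\varepsilon)\delta_d+\varepsilon\delta_s$ with $s\in[0,d]$, so that $\E|C-d|\le\varepsilon d$. Take $\varepsilon<1/20$ so small that, for all such $s$,
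\begin{itemize}
\item Step 2 applies;
\item $g\le3/2$ on $[0,d]$;
\item $g>1$ on $[\alpha,\infty)\setminus(d-0.1,d+0.1)$.
\end{itemize}
This is possible by the description of $g_0$. The continuous function $s\mapsto s+c_F-d$ is negative at $0$ and positive at $d$. Fix $s\in(0,d)$ with $d-s=c_F$.

We show that $b=d$. Since $b>c_F$ and $g(b)=1$, we have $|b-d|<0.1$, and $b$ minimises $Q$. Almost everywhere,
\[Q'(x)=V'(x)-\tfrac12(1-\varepsilon)V'(x-d)-\tfrac12\varepsilon V'(x-s).\]
On $(d-0.1,d)$, we have $V'(x-d)=10$ because $V(0)\ge1$. So $Q'\le\frac32-5(1-\varepsilon)<0$ there. On $(d,d+0.1)$, we have $V'(x-d)\le\frac32$, so $Q'\ge\frac14-5\varepsilon>0$. Hence $b=d$, and $V$ is affine on $[d,\infty)$.

By \eqref{Spread} and assertion 1 of Theorem \ref{ThmLower}, every $P\in\bF_n$ satisfies
\[(\phi_P-V)(x)\ge\tfrac\varepsilon2(\phi_P-V)(c_F)\ge\kappa/n\qquad(x\ge d).\]
The upper bound is assertion 2 of Theorem \ref{ThmMain}.\qed

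\subsection{Proofs of Proposition \ref{PropSingle} and Remark \ref{RemCorr}}\label{ProofSingle}
The function $s\mapsto2s-\int_0^\infty(s-ky)^+e^{-y}dy$ is continuous, has slope at least $1$, and is less than $2$ at $s=1$. Let $s_0>1$ be the point where it equals $2$. The element $\psi$ of $\cE$ equal to $s_0+x$ on $\R_+$ satisfies
\[\cL\psi(x)=-x-(s_0-1)(1-e^{-x})\le0,\]
so $V\le\psi$. By \eqref{pQ} at $0$, $V(0)\ge s_0$. Hence $V=\psi$, and $\Lambda_1^*=V$.

Let $\phi$ be as in the proposition and $D:=\phi-V\ge0$. Subtracting $\cL\psi(0)=0$ from $\cL\phi(0)\le0$ gives
\[2D(0)\ge2(\phi'(0)-1)+\int_0^\infty D(-y)e^{-y}dy .\]
If $\phi'(0)\ge(k+1)/2$, then $D(0)\ge(k-1)/2$. Suppose not. Since $0\le\phi'\le k$, Bernstein's inequality gives $|\phi''|\le2kn/a$ on $[-a/2,a/2]$. So there is $\delta\in(0,s_0/(2k))$, depending only on $a$ and $k$, such that $k-\phi'\ge(k-1)/4$ on $[-\delta/n,0]$. On $(-s_0/k,0)$ we have $D'=\phi'-k\le0$. Hence
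\[D\ge\frac{(k-1)\delta}{4n}\quad\text{on }\Big[-\frac{s_0}k,-\frac{s_0}{2k}\Big],\]
and $D(0)\ge\kappa/n$. As $D$ is non-decreasing on $\R_+$, Proposition \ref{PropSingle} follows.

For Remark \ref{RemCorr}, keep the same data and let $\delta>0$. Put $\phi(y)=y+1+\delta$ on $\R_+$. Extend it to a non-negative test function that falls to zero so quickly that $\int_0^\infty\phi(-y)e^{-y}dy\le\delta$. Then $\phi'=1$ and $\cL\phi(y)\le-y-\delta$ on $\R_+$. Without the constraint $\phi'\le k$ on $\R_-$, the dual value at $0$ would thus be at most $1$, whereas $V(0)=s_0>1$. Inserting the same $\phi$ in \eqref{Adjoint} shows that the primal value at $0$ would also be at most $1$ if $\gamma_3$ were confined to $\R_+$.\qed

\end{document}
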